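\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage{cleveref}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\opnorm}[1]{\| #1 \|_{\mathsf{op}}}
\newcommand{\hollow}[1]{\mathring{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{The Optimal Constant in the Hanson-Wright Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a vector $X$ with independent, centered entries of $\psi_2$-norm at most $K$, the Hanson-Wright inequality bounds each tail of $X^\T MX-\E[X^\T MX]$ by $\exp(-c\min\{t^2/(K^4\|M\|_F^2),\,t/(K^2\opnorm{M})\})$. We show that the largest possible constant is exactly $c=\frac12\big[\frac1{\log2}-\log(1+\frac1{\log 2})\big]\approx0.2748$. If instead the entries are bounded by $K$, or are strictly sub-Gaussian with variance at most $K^2$, it is exactly $(1-\log2)/2$. This improves on \citet{ziemann} and on the constant implied by \citet{skorski}. The proof replaces the entries one by one with Gaussians whose means and variances are adapted to the diagonal of $M$.
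\end{abstract}

\section{The Optimal Hanson-Wright Inequality}

Throughout, $X_{1:n}$ are independent with mean zero, $M$ is a nonzero real $n\times n$ matrix, and $Q\triangleq X^\T MX-\E[X^\T MX]$. A variable $Y$ is $\sigma^2$-sub-Gaussian if $\E e^{bY}\le e^{b^2\sigma^2/2}$ for all $b\in\R$, and strictly sub-Gaussian if this holds with $\sigma^2=\E Y^2$. Its Orlicz norm is $\|Y\|_{\psi_2}\triangleq\inf\{K>0:\E e^{Y^2/K^2}\le2\}$. Fix $\tau>0$ and assume that each coordinate satisfies at least one of the following:
\begin{itemize}
\item[(O)] $(\log 2)\|X_i\|_{\psi_2}^2\le\tau$, that is, $\E\, 2^{X_i^2/\tau}\le2$;
\item[(S)] $X_i$ is strictly sub-Gaussian and $\E X_i^2\le\tau$;
\item[(D)] $X_i$ is $\tau$-sub-Gaussian and $M_{ii}=0$.
\end{itemize}
Every $\sigma^2$-sub-Gaussian variable satisfies (O) with $\tau=\frac83(\log2)\sigma^2$ \citep[Theorem 1.1]{leskela}. Our constants come from the cumulant generating function and the rate function of a centered $\chi^2_1$ variable. For $u<1/2$ and $x\ge0$ put
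\begin{equation}
g(u)\triangleq-u-\tfrac12\log(1-2u),\qquad k(u)\triangleq\frac{g(u)}{u^2},\qquad I(x)\triangleq\frac{x-\log(1+x)}2,
\end{equation}
with $k(0)=1$. On $[0,1/2)$ we have $k(u)=\sum_{j\ge0}\frac{2^{j+1}}{j+2}u^j$, so $k$ is increasing there.

\begin{theorem}\label{thm:main}
If $s\in[\frac14,\frac3{10}]$ and $|\lambda|\le s/(\tau\opnorm M)$, then
\begin{equation}\label{eq:mgf}
\E\exp(\lambda Q)\le\exp\left(k(s)\lambda^2\tau^2\|M\|_F^2\right).
\end{equation}
Hence, for $x\in[1,\frac32]$, $t\ge0$ and either choice of sign,
\begin{equation}\label{eq:tail}
\Pb(\pm Q\ge t)\le\exp\left(-I(x)\left(\frac{t^2}{x^2\tau^2\|M\|_F^2}\wedge\frac{t}{x\tau\opnorm M}\right)\right).
\end{equation}
For every such $s$ and $x$, the constants $k(s)$ and $I(x)$ are optimal. They cannot be improved even for Rademacher variables with $\tau=1$, and even if the right hand sides are multiplied by an arbitrary absolute constant.
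\end{theorem}

The choices $(\tau,x)=(K^2\log2,\,1/\log2)$ and $(\tau,x)=(K^2,1)$ determine the absolute constant in the usual form of the inequality \citep{hanson,rudelson}. Part (i) below uses the normalization of \citet[Theorem 6.2.1]{vershynin}.

\begin{corollary}\label{cor:main}
The largest $c$ for which
\begin{equation}
\Pb(|Q|\ge t)\le2\exp\left(-c\left(\frac{t^2}{K^4\|M\|_F^2}\wedge\frac t{K^2\opnorm M}\right)\right)
\end{equation}
holds for all $n$, $M$ and $t\ge 0$ is
\begin{itemize}
\item[(i)] $c=I(1/\log2)\approx0.2748$ over all $X$ with $\max_i\|X_i\|_{\psi_2}\le K$;
\item[(ii)] $c=(1-\log2)/2\approx0.1534$ over all $X$ with strictly sub-Gaussian entries of variance at most $K^2$, and also over all $X$ with $\max_i|X_i|\le K$.
\end{itemize}
\end{corollary}

For $\sigma^2$-sub-Gaussian entries and general $M$, \citet{ziemann} proves $\E e^{\lambda Q}\le\exp(c_1\lambda^2\sigma^4\|M\|_F^2)$ for $0\le\lambda<1/(3c_2\sigma^2\opnorm M)$, with $(c_1,c_2)=(20,4)$. Under the same hypothesis, \Cref{thm:main} with $s=1/4$ gives $(5.3,2.5)$. For diagonal-free $M$, condition (D) and $x=4/3$ improve both constants in his tail bound. Combined with the sharp norm comparison of \citet{leskela}, his theorem yields $c\approx0.026$ in (i).

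The closest result to ours is due to \citet{skorski}. For strictly sub-Gaussian entries of unit variance he shows $\log\E e^{\lambda Q}\le\lambda^2\|M\|_F^2/(1-2|\lambda|\opnorm M)$ when $2|\lambda|\opnorm M<1$. This gives $c=1-\sqrt3/2\approx0.134$ for that class, where it remains stronger than \eqref{eq:tail} for very small and very large $t$. For Gaussian entries, \citet{moshksar} obtains $c\approx0.1457$, also by way of the function $k$, and $c\approx0.1524$ if $M$ is positive semidefinite. We do not determine the best constant for general $M$ when only the parameter $\sigma^2$ is known.

The whole difficulty lies in the diagonal of $M$. We take the coordinatewise Gaussian replacement from \citet{ziemann}, and from \citet{skorski} the idea of paying for a negative diagonal entry with a Gaussian of smaller variance. To lose nothing in the constant, we add a weighted trace inequality and two one-dimensional comparisons. These comparisons also cover (O), under which the entries may be skewed and may have variance well below $\tau$.

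\section{The Proof}

By scaling we may take $\tau=1$. If $X_i$ satisfies (S) with variance $v\in(0,1)$, divide it by $\sqrt v$ and multiply row and column $i$ of $M$ by $\sqrt v$. This preserves $Q$ and increases neither norm of $M$. If $v=0$, then (O) holds. Thus each $X_i$ either satisfies (D) or is \emph{normalized}, by which we mean that it is centered and either has $\E\,2^{X_i^2}\le2$ or is strictly sub-Gaussian with variance one.

Put $A=(a_{ij})\triangleq\lambda(M+M^\T)/2$, $a_i\triangleq a_{ii}$ and $\hollow A\triangleq A-\diag(a_i)$. Then $\opnorm A\le s$, $\|A\|_F\le|\lambda|\|M\|_F$, and
\begin{equation}\label{eq:split}
\lambda Q=\sum_{i=1}^na_i(X_i^2-\E X_i^2)+X^\T\hollow AX,\qquad |a_i|\le s,\qquad \hollow A\preceq\diag(s-a_i).
\end{equation}
The next two lemmata treat one diagonal term of either sign in the presence of an arbitrary linear term.

\begin{lemma}\label{lem:pos}
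Let $Y$ be normalized and $0\le a\le s\le\frac3{10}$. There are $\alpha,\mu\in\R$ such that
\begin{equation}\label{eq:pos1}
\E\exp\left(a(Y^2-\E Y^2)+bY\right)\le\exp\left(\alpha+\mu b+\frac{b^2}{2(1-2a)}\right)\quad\text{for all }b\in\R,
\end{equation}
and
\begin{equation}\label{eq:pos2}
\alpha+\frac{(s-a)(1-2a)}{1-2s}\mu^2\le g(a).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:neg}
Let $Y$ be normalized, $0<\ell\le\frac3{10}$ and $C\triangleq1.53$. Then
\begin{equation}
\E\exp\left(-\ell(Y^2-\E Y^2)+bY\right)\le\exp\left(C\ell^2+\frac{(1-\ell)b^2}2\right)\quad\text{for all }b\in\R.
\end{equation}
\end{lemma}

If $a_i\ge0$, take $\alpha_i,\mu_i$ from \Cref{lem:pos} and set $\beta_i=1/(1-2a_i)$. Under (D) we have $a_i=0$, and \eqref{eq:pos1}--\eqref{eq:pos2} hold with $\alpha_i=\mu_i=0$. If $a_i<0$, set $\alpha_i=Ca_i^2$, $\mu_i=0$ and $\beta_i=1+a_i$. Let $G_i\sim N(\mu_i,\beta_i)$ be independent of each other and of $X$. In all cases,
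\[
\E\exp\left(a_i(X_i^2-\E X_i^2)+bX_i\right)\le e^{\alpha_i}\,\E\exp(bG_i)\quad\text{for all }b\in\R.
\]
The quadratic form of $\hollow A$ is affine in each coordinate. Conditioning on the other coordinates, we may therefore exchange $X_i$ for $G_i$, for $i=1,\dots,n$ in turn:
\begin{equation}\label{eq:replace}
\log\E\exp(\lambda Q)\le\sum_{i=1}^n\alpha_i+\log\E\exp\left(G^\T\hollow AG\right).
\end{equation}

Let $H=\diag(\sqrt{\beta_i})\,\hollow A\,\diag(\sqrt{\beta_i})$ and $\xi_i=\mu_i/\sqrt{\beta_i}$. By \eqref{eq:split}, $H\preceq\diag(h_i)$ with $h_i=\beta_i(s-a_i)$. If $a_i\ge0$ then $1-2h_i=(1-2s)/(1-2a_i)>0$, and otherwise $h_i\le(1+s)^2/4<1/2$. Hence $I_n-2H\succeq\diag(1-2h_i)\succ0$. We evaluate the Gaussian integral and use that inversion reverses the positive definite order:
\begin{equation}\label{eq:gauss}
\begin{aligned}
\log\E\exp\left(G^\T\hollow AG\right)&=-\tfrac12\log\det(I_n-2H)+\tfrac12\xi^\T\left[(I_n-2H)^{-1}-I_n\right]\xi\\
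&\le-\tfrac12\log\det(I_n-2H)+\sum_{i:a_i\ge0}\frac{(s-a_i)(1-2a_i)}{1-2s}\mu_i^2.
\end{aligned}
\end{equation}

Next we put the positive part of the diagonal back into the matrix. Set $p_i=\max(a_i,0)$ and $q_i=\beta_i(1-2p_i)=\min(1,1+a_i)$, and define
\[
B\triangleq\diag(p_i)+\diag(\sqrt{q_i})\,\hollow A\,\diag(\sqrt{q_i}).
\]
Then $I_n-2B=\diag(\sqrt{1-2p_i})(I_n-2H)\diag(\sqrt{1-2p_i})$ and $\tr B=\sum_ip_i$. It follows that $-\frac12\log\det(I_n-2H)=\tr g(B)-\sum_ig(p_i)$. Together with \eqref{eq:pos2}, \eqref{eq:replace} and \eqref{eq:gauss}, this gives
\begin{equation}\label{eq:reduced}
\log\E\exp(\lambda Q)\le\tr g(B)+C\sum_{i:a_i<0}a_i^2.
\end{equation}
The largest eigenvalue of $B$ may exceed $s$. The following two lemmata show that the factors $q_i$ compensate for this.

\begin{lemma}\label{lem:trace}
If $B=(b_{ij})$ is symmetric and $B\preceq\diag(u_i)$ with all $u_i<1/2$, then
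\begin{equation}
\tr g(B)\le\sum_{i,j}b_{ij}^2\sqrt{k(u_i)k(u_j)}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:k}
For $s,\ell\in[0,\frac3{10}]$ we have $(1-\ell)^2\,k\big((1-\ell)(s+\ell)\big)\le k(s)$.
\end{lemma}

By \eqref{eq:split}, \Cref{lem:trace} applies with $u_i=p_i+q_i(s-a_i)$. If $a_i\ge0$ then $u_i=s$ and $q_i=1$. If $a_i=-\ell<0$ then $u_i=(1-\ell)(s+\ell)$ and $q_i=1-\ell$. By \Cref{lem:k}, $q_i^2k(u_i)\le k(s)$ for every $i$. Since $b_{ij}^2=q_iq_ja_{ij}^2$ for $i\ne j$, we obtain
\[
\tr g(B)\le k(s)\Big(\sum_{i\ne j}a_{ij}^2+\sum_{i:a_i\ge0}a_i^2\Big).
\]
Finally, $C<8\log2-4=k(1/4)\le k(s)$. So the right hand side of \eqref{eq:reduced} is at most $k(s)\|A\|_F^2$, which proves \eqref{eq:mgf}.

For the tail bound, let $s=x/(2+2x)\in[\frac14,\frac3{10}]$ and note that $sx-g(s)=I(x)$. Choose $\lambda=s\big(\frac t{x\|M\|_F^2}\wedge\frac1{\opnorm M}\big)$. Then $\lambda\|M\|_F^2\le st/x$, so Markov's inequality and \eqref{eq:mgf} give
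\[
\log\Pb(\pm Q\ge t)\le-\lambda t+k(s)\lambda^2\|M\|_F^2\le-\lambda t\left(1-\frac{sk(s)}x\right)=-I(x)\frac{\lambda t}{sx}.
\]
This is \eqref{eq:tail}.

It remains to show optimality. Rademacher variables satisfy both (O) and (S) with $\tau=1$. Let $M$ be block diagonal with $r$ blocks of size $N\times N$, every entry of which is $1/N$. Then $\opnorm M=1$ and $\|M\|_F^2=r$, and $Q$ converges in distribution to $\chi_r^2-r$ as $N\to\infty$. Fatou's lemma and Cram\'er's theorem give
\[
\liminf_{N\to\infty}\E e^{sQ}\ge e^{rs^2k(s)},\qquad\lim_{N\to\infty}\Pb(Q\ge xr)=\Pb\left(\chi_r^2\ge(1+x)r\right)=e^{-rI(x)+o(r)}.
\]
At $t=xr$ the minimum in \eqref{eq:tail} equals $r$. Letting $r\to\infty$ completes the proof of \Cref{thm:main}. Rademacher variables are bounded by one and have $\|X_i\|_{\psi_2}^2=1/\log2$, so \Cref{cor:main} follows as well.

\section{Proofs of the Auxiliary Lemmata}

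For a normalized variable $Y$ we use the notation
\[
L\triangleq\log2,\qquad v\triangleq\E Y^2,\qquad\delta\triangleq1-v,\qquad R\triangleq Y^2-v.
\]
Jensen's inequality gives $\delta\in[0,1]$. \citet{leskela} proved that a centered $Y$ with $\E\,2^{Y^2}\le2$ is $1$-sub-Gaussian. We need the same conclusion from a weaker hypothesis, which leaves room to tilt and recenter $Y$.

\begin{lemma}\label{lem:orlicz}
If $\E W=0$ and $\E e^{W^2/2}\le e^{1/2}$, then $W$ is $1$-sub-Gaussian. In particular, every normalized variable is $1$-sub-Gaussian.
\end{lemma}

\begin{proof}
Let $\varphi(z)=e^{-z^2/2}$ and $F(b)=\E e^{bW-b^2/2}=\E[e^{W^2/2}\varphi(W-b)]$, so that $F(0)=1$ and $F'(0)=0$. Replacing $W$ by $-W$ if necessary, it suffices to show $F(b)\le1$ for $b\ge0$. Since $\varphi''(z)+2\varphi(z)=(1+z^2)e^{-z^2/2}\le2e^{-1/2}$, we have $F''+2F\le2$. For $0\le b\le2<\pi/\sqrt2$, variation of constants yields
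\[
F(b)-1=\int_0^b\frac{\sin(\sqrt2(b-r))}{\sqrt2}\big(F''(r)+2F(r)-2\big)\,dr\le0.
\]
For $b\ge2$ and $w\in\R$, put $z=\min(|w|,2)-1\in[-1,1]$. Then $|w|\ge1+z$ and $|w-b|\ge1-z$, so
\[
\varphi(w)+\varphi(w-b)\le\varphi(1+z)+\varphi(1-z)=2e^{-1/2}e^{-z^2/2}\cosh z\le2e^{-1/2}.
\]
Thus $F(0)+F(b)\le2$, which proves the first claim. For the second, $\E\,2^{Y^2}\le2$ implies $\E e^{Y^2/2}\le2^{1/(2L)}=e^{1/2}$ by Jensen's inequality, because $2L>1$.
\end{proof}

\begin{proof}[Proof of \Cref{lem:pos}]
Suppose first that $Y$ is strictly sub-Gaussian with $v=1$. As in \citet{hsu} and \citet{skorski}, we linearize with an independent $N\sim N(0,1)$:
\[
\E e^{aY^2+bY}=\E e^{(b+\sqrt{2a}N)Y}\le\E e^{(b+\sqrt{2a}N)^2/2}=\exp\left(a+g(a)+\frac{b^2}{2(1-2a)}\right).
\]
So $\alpha=g(a)$ and $\mu=0$ will do.

Now suppose $\E\,2^{Y^2}\le2$. We first bound the fourth moment. The maximum of $z^2/(e^z-1)$ over $z>0$ is attained at the positive root of $z=2(1-e^{-z})$, where it equals $z(2-z)$. This root exceeds $1.593$, so the maximum is below $0.6484$. Taking $z=LY^2$ gives $\E Y^4\le0.6484/L^2<1.35$.

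Define $T$ on $[0,L]$ and $U$ on $[0,L/2]$ by
\begin{align*}
T(u)&\triangleq\frac{\E e^{uR}-1}{u^2}=\int_0^1(1-r)\,\E\left[R^2e^{ruR}\right]dr,\\
U(u)&\triangleq e^{-16u/3}\,\frac{\E(e^{uR}-1)^2}{u^2}=\int_0^1\!\!\int_0^1\E\left[R^2e^{u((r+r')R-16/3)}\right]dr\,dr',
\end{align*}
with the integrals giving the values at $u=0$. Both functions are positive mixtures of exponentials in $u$. Hence they are convex, and $T(L/2)^2\le T(0)T(L)$ by Cauchy-Schwarz. From $\E e^{LR}\le2^\delta\le1+\delta$ and $\E e^{LR/2}\ge1$ we get
\begin{equation}\label{eq:ends}
2T(0)=U(0)\le1.35-v^2,\qquad T(L)\le\frac\delta{L^2},\qquad U(L/2)\le2^{-8/3}\,\frac{4\delta}{L^2}\le1.32\,\delta.
\end{equation}
We choose $\alpha=\log\E e^{aR}\ge0$ and $\mu=e^{-\alpha}\E[Ye^{aR}]=e^{-\alpha}\E[Y(e^{aR}-1)]$. Note that $a\le0.3<L/2$. By $\log z\le z-1$ and Cauchy-Schwarz,
\begin{equation}\label{eq:alphamu}
\alpha\le a^2T(a),\qquad\mu^2\le va^2e^{16a/3}U(a).
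\end{equation}

We verify \eqref{eq:pos2} first. The coefficient of $\mu^2$ there increases with $s$, so it is at most $\frac34(1-\frac{10}3a)(1-2a)\le\frac34e^{-16a/3}$. The left hand side of \eqref{eq:pos2} is therefore at most $a^2J(a)$, where $J\triangleq T+\frac34vU$ is convex. Using \eqref{eq:ends} and $v\delta=v-v^2\le1/4$,
\begin{align*}
J(0)&\le\tfrac34(1.35-v^2)\left(\tfrac23+v\right)\le\tfrac34(1.6-v)\left(\tfrac23+v\right)\le\tfrac34\left(\tfrac{17}{15}\right)^2<1,\\
J(L/2)&\le\frac{\sqrt{0.675}}L+\frac3{16}\cdot1.32<1.44<1+\frac43\cdot\frac L2.
\end{align*}
By convexity $J(a)\le1+\frac43a\le k(a)$, which gives \eqref{eq:pos2}.

For \eqref{eq:pos1}, let $\tilde Y$ have density $e^{aR-\alpha}$ with respect to the law of $Y$. Its mean is $\mu$, and \eqref{eq:pos1} says exactly that $W\triangleq\sqrt{1-2a}\,(\tilde Y-\mu)$ is $1$-sub-Gaussian. Put $\theta=\frac12-a$, and let $q=2L/(2L-1)<3.6$ be the exponent conjugate to $2L$. Then
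\begin{align*}
\E e^{W^2/2}&=e^{\theta\mu^2-av-\alpha}\,\E e^{Y^2/2-2\theta\mu Y}\\
&\le e^{\theta\mu^2-av}\big(\E\,2^{Y^2}\big)^{1/(2L)}\big(\E e^{-2q\theta\mu Y}\big)^{1/q}&&(\text{H\"older})\\
&\le\exp\left(\tfrac12-av+\theta(1+7.2\theta)\mu^2\right)&&(Y\text{ is $1$-sub-Gaussian}).
\end{align*}
Convexity and \eqref{eq:ends} give $U(a)\le1.35$. So by \eqref{eq:alphamu},
\[
\theta(1+7.2\theta)\mu^2\le av\,f(a),\qquad f(a)\triangleq1.35\,a\,\theta(1+7.2\theta)e^{16a/3}.
\]
On $(0,0.3]$ we have $\theta\ge0.2$, and hence
\[
(\log f)'(a)=\frac1a+\frac{16}3-\frac1\theta-\frac{7.2}{1+7.2\theta}\ge\frac{10}3+\frac{16}3-5-3>0.
\]
Thus $f(a)\le f(0.3)<0.98$. It follows that $\E e^{W^2/2}\le e^{1/2}$, and \Cref{lem:orlicz} applies.
\end{proof}

The proof of \Cref{lem:neg} needs two preparations. The first controls the third and fourth moments jointly.

\begin{lemma}\label{lem:moments}
If $Y$ is normalized, there is $\kappa\ge0$ with $(\E Y^3)^2\le2\kappa\delta$ and $\kappa+\frac34\Var(Y^2)\le C$.
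\end{lemma}

\begin{proof}
In the strictly sub-Gaussian case, expanding $\E e^{bY}\le e^{b^2/2}$ at $b=0$ gives $\E Y^3=0$ and $\E Y^4\le3$, so we take $\kappa=0$.

Otherwise let $S=Y^2-1$, $\epsilon=L/3$ and $\omega=1+\epsilon S\ge1-\epsilon>0$. We have $\E e^{LS}\le1$, $\E S=-\delta$ and $e^z\ge1+z+z^2/2+z^3/6$ for all real $z$. Therefore
\begin{equation}\label{eq:cubic}
\E[S^2\omega]\le\frac{2\delta}L,\qquad\text{and so}\qquad\E S^2\le\frac{2\delta}{L(1-\epsilon)}\le4\delta.
\end{equation}
Set $\kappa=L^{-1}\E[Y^2/\omega]$. Since $\E Y^3=\E[YS]$, Cauchy-Schwarz and \eqref{eq:cubic} give $(\E Y^3)^2\le2\kappa\delta$. The identity $Y^2/\omega=1+(1-\epsilon)S-\epsilon(1-\epsilon)S^2/\omega$ and \eqref{eq:cubic} yield
\[
\kappa=\frac1L-(1-\epsilon)\left(\frac\delta L+\E\frac{S^2}{3\omega}\right)\le\frac1L-(1-\epsilon)\,\E\left[S^2\left(\frac\omega2+\frac1{3\omega}\right)\right]\le\frac1L-\frac58\E S^2,
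\]
where the last step is AM-GM and $(1-\epsilon)\sqrt{2/3}>5/8$. As $\Var(Y^2)=\E S^2-\delta^2$,
\[
\kappa+\frac34\Var(Y^2)\le\frac1L+\frac18\E S^2-\frac34\delta^2\le\frac1L+\frac\delta2-\frac34\delta^2\le\frac1L+\frac1{12}<1.53.\qedhere
\]
\end{proof}

The second is a lower bound on the relative entropy $D(\cdot\|\cdot)$. It is a linearized form of the mean-variance bound of \citet{nishiyama} and \citet{nishiyamasason}, and the proof follows their idea of integrating a $\chi^2$ bound along mixtures.

\begin{lemma}\label{lem:entropy}
Let $\nu\ll\pi$ be probability measures on $\R$ with means $m,m'$ and finite second moments $w,w'$, respectively. For every $b\in\R$,
\[
D(\nu\|\pi)\ge b(m-m')-\frac{b^2}2\left(\frac{w+2w'}3-\frac{m^2+2mm'+3m'^2}6\right).
\]
\end{lemma}

\begin{proof}
Let $f=d\nu/d\pi$, $f_r=1+r(f-1)$ and $m_r=(1-r)m'+rm$. Taylor's formula for $f\log f$ gives $D(\nu\|\pi)=\int_0^1(1-r)\int(f-1)^2/f_r\,d\pi\,dr$. At every point $z\in\R$,
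\[
(f-1)^2/f_r\ge2b(z-m_r)(f-1)-b^2(z-m_r)^2f_r.
\]
The $\pi$-integral of the right hand side is $2b(m-m')-b^2\big((1-r)w'+rw-m_r^2\big)$. Multiply by $1-r$ and integrate over $r$.
\end{proof}

\begin{proof}[Proof of \Cref{lem:neg}]
Let $P$ be the law of $Y$ and $\beta=1-\ell\ge0.7$. Fix $b_0\in\R$ and let $\nu$ have $P$-density proportional to $e^{b_0Y-\ell R}$. Write $m$ for the mean of $\nu$ and $v-d$ for its second moment. Then $\log\E e^{b_0Y-\ell R}=b_0m+\ell d-D(\nu\|P)$, and $b_0m\le\beta b_0^2/2+m^2/(2\beta)$. It is thus enough to prove
\begin{equation}\label{eq:goal}
\Phi\triangleq\frac{m^2}{2\beta}+\ell d-D(\nu\|P)\le C\ell^2.
\end{equation}
We distinguish three ranges of $m$. In the first two we use \Cref{lem:entropy} with $\pi=P$. Since $v\le1$, it gives
\begin{equation}\label{eq:entP}
D(\nu\|P)\ge bm-\frac{b^2}2+\frac{b^2}6\zeta\quad\text{for all }b\in\R,\qquad\zeta\triangleq d+\frac{m^2}2.
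\end{equation}

\emph{Case 1: $m^2\ge6\ell$.} The variational formula for entropy and \Cref{lem:orlicz} give $D(\nu\|P)\ge m^2-\log\E e^{mY}\ge m^2/2$. Combining this with \eqref{eq:entP} at $b=m$, we get $D(\nu\|P)\ge m^2/2+\ell\max(\zeta,0)$. Moreover $m^2\le v-d\le 1-d$, so $m^2/2\le1-\zeta$. Since $\ell\le\beta$,
\[
\Phi\le\ell\min(\zeta,0)+\frac{\ell^2}\beta\cdot\frac{m^2}2\le\ell\min(\zeta,0)+\frac{\ell^2}\beta(1-\zeta)\le\frac{\ell^2}\beta\le C\ell^2.
\]

\emph{Case 2: $6\ell\beta^2\le m^2\le6\ell$.} Taking $b=\sqrt{6\ell}\operatorname{sign}(m)$ in \eqref{eq:entP} gives
\[
\Phi\le\left(\frac1\beta-\ell\right)\frac{m^2}2-\sqrt{6\ell}\,|m|+3\ell.
\]
The right hand side is convex in $|m|$. At the two ends of the range it equals $3(1-\beta^2)\ell^2$ and $3\ell^3/\beta$, and both are at most $C\ell^2$.

\emph{Case 3: $m^2\le6\ell\beta^2$.} Put $b=m/\beta$, $\eta=b^2/6\in[0,\ell]$ and $\gamma=\ell-\eta$. Let $\pi$ have $P$-density $e^{-\gamma R}/Z$, where $Z=\E e^{-\gamma R}\ge1$. Write $m'$ for its mean and $v-d'$ for its second moment. We have $D(\nu\|P)=D(\nu\|\pi)+\gamma d-\log Z$. When we apply \Cref{lem:entropy} to $D(\nu\|\pi)$ with this $b$, the terms in $d$ cancel. Dropping the term $-b^2m'^2/4$ and writing $c=b(1-\beta\eta)$, we are left with
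\begin{equation}\label{eq:case3}
\Phi\le\underbrace{\log Z+cm'-b^2\left(\frac{d'}3+\frac\delta2\right)}_{\triangleq\,\Gamma}+3\ell\eta-3\beta^2\eta^2.
\end{equation}
We claim that $\Gamma\le C\gamma^2$. This gives \eqref{eq:goal}, because $C-3\beta^2\le0.06=2C-3$ and therefore
\[
C(\ell-\eta)^2+3\ell\eta-3\beta^2\eta^2=C\ell^2-\eta\left[(2C-3)\ell-(C-3\beta^2)\eta\right]\le C\ell^2.
\]

To prove the claim, introduce the random variables $z=\gamma R$, $u=1-e^{-z}$ and $h=z-u\ge0$. Then
\[
Z-1=\E h,\qquad Zm'=\E[Yh]-\gamma\E Y^3,\qquad Zd'=\E[Ru]\ge0.
\]
We check below that, pointwise and for every $y\in\R$,
\begin{equation}\label{eq:pointwise}
h+yYh-\frac{y^2}3Ru\le\frac34z^2.
\end{equation}
\Cref{lem:moments} and AM-GM give $-y\gamma\E Y^3-y^2\delta/2\le\kappa\gamma^2$. Adding this to the expectation of \eqref{eq:pointwise}, and using $\kappa+\frac34\E R^2\le C$, we find
\[
yZm'-y^2\left(\frac{Zd'}3+\frac\delta2\right)\le C\gamma^2-(Z-1)\quad\text{for all }y\in\R.
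\]
The choice $y=0$ shows that the right hand side is nonnegative. Now take $y=c$. Since $c^2\le b^2$ and $Z\ge1$,
\[
\Gamma\le\log Z+\frac{C\gamma^2-(Z-1)}Z\le\log Z+C\gamma^2-(Z-1)\le C\gamma^2.
\]

Only \eqref{eq:pointwise} is left. It is trivial if $z=0$. Otherwise $Ru>0$, and maximizing over $y$ bounds its left hand side by
\[
\Lambda\triangleq h+\frac34\,\gamma Y^2\,\frac{h^2}{zu},\qquad\text{where }0\le\gamma Y^2=z+\gamma v\le z+0.3.
\]
Note that $h\le zu$, as this is equivalent to $1+z\le e^z$. If $z<0$, then $z\ge-0.3$ and $\gamma Y^2\le0.3$. The power series of $h$ gives $h/z^2\le(e^{0.3}-1.3)/0.09<0.56$, so $\Lambda\le1.225\,h\le\frac34z^2$. If $z>0$, then
\[
\Lambda\le1.225\,h+\frac34\cdot\frac{h^2}u\le\frac34\left(2h+\frac{h^2}u\right)=\frac34\cdot\frac{z^2-u^2}u\le\frac34z^2,
\]
where the last step holds since $u^2=4e^{-z}\sinh^2(z/2)\ge z^2(1-u)$.
\end{proof}

\begin{proof}[Proof of \Cref{lem:trace}]
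Since $g(0)=g'(0)=0$ and $g''(u)=2(1-2u)^{-2}$, Taylor's formula gives $k(u)=\int_0^12(1-r)(1-2ru)^{-2}dr$ for all $u<1/2$. For $r\in[0,1]$ let $V_r=(I_n-2rB)^{-1}$ and $\bar V_r=\diag\big((1-2ru_i)^{-1}\big)$, so that $0\prec V_r\preceq\bar V_r$. The matrices $BV_rB$ and $B\bar V_rB$ are positive semidefinite, and hence
\[
\tr(BV_rBV_r)\le\tr(BV_rB\bar V_r)\le\tr(B\bar V_rB\bar V_r).
\]
As $B$ and $V_r$ commute, we conclude that
\[
\tr g(B)=\int_0^12(1-r)\tr(BV_rBV_r)\,dr\le\sum_{i,j}b_{ij}^2\int_0^1\frac{2(1-r)\,dr}{(1-2ru_i)(1-2ru_j)}.
\]
By Cauchy-Schwarz, the last integral is at most $\sqrt{k(u_i)k(u_j)}$.
\end{proof}

\begin{proof}[Proof of \Cref{lem:k}]
Let $\beta=1-\ell$ and $u=\beta(s+\ell)$, so that $0\le u\le\beta(1.3-\beta)<1/2$. Equality holds at $\ell=0$, and
\[
\frac{d}{d\ell}\left[\beta^2k(u)\right]=\beta\left[(\beta^2-u)k'(u)-2k(u)\right].
\]
We show that the bracket is negative. Clearly $\beta^2-u\le1-u$. We also have $\beta^2-u\le\frac74(1-2u)$, because
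\[
\beta^2+\tfrac52u\le\beta^2+\tfrac52\beta(1.3-\beta)=\tfrac74-(1-\beta)\left(\tfrac74-\tfrac32\beta\right)\le\tfrac74.
\]
Since $k'>0$, the bracket is bounded by each of
\begin{align*}
F_1(u)&\triangleq(1-u)k'(u)-2k(u)=\sum_{j\ge0}2^{j+1}\,\frac{j-1}{j+3}\,u^j,\\
F_2(u)&\triangleq\tfrac74(1-2u)k'(u)-2k(u)=\sum_{j\ge0}\frac{2^{j+1}}{j+2}\left(\frac7{j+3}-2\right)u^j.
\end{align*}
The signs of the coefficients with $j\ge1$ show that $F_1$ increases and $F_2$ decreases on $[0,1/2)$. At $u=0.3$ we have $k'=(1.5-0.6k)/0.09$ and $k=1.757\ldots$, so
\[
F_1(0.3)=F_2(0.3)=\tfrac{20}3\left(\tfrac74-k(0.3)\right)<0.
\]
Hence $F_1<0$ on $[0,0.3]$ and $F_2<0$ on $[0.3,1/2)$, and the bracket is negative throughout.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Hanson and Wright(1971)]{hanson}
D.~L. Hanson and F.~T. Wright.
A bound on tail probabilities for quadratic forms in independent random variables.
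\emph{Annals of Mathematical Statistics}, 42:1079--1083, 1971.

\bibitem[Hsu et~al.(2012)]{hsu}
D.~Hsu, S.~M. Kakade and T.~Zhang.
A tail inequality for quadratic forms of subgaussian random vectors.
\emph{Electronic Communications in Probability}, 17(52):1--6, 2012.

\bibitem[Leskel\"a and Zhukov(2025)]{leskela}
L.~Leskel\"a and M.~Zhukov.
Sharp constants relating the sub-Gaussian norm and the sub-Gaussian parameter.
arXiv:2507.05928, 2025.

\bibitem[Moshksar(2024)]{moshksar}
K.~Moshksar.
Refining concentration bounds for Gaussian quadratic chaos with applications.
arXiv:2412.03774, 2024.

\bibitem[Nishiyama(2019)]{nishiyama}
T.~Nishiyama.
A new lower bound for Kullback-Leibler divergence based on Hammersley-Chapman-Robbins bound.
arXiv:1907.00288, 2019.

\bibitem[Nishiyama and Sason(2020)]{nishiyamasason}
T.~Nishiyama and I.~Sason.
On relations between the relative entropy and $\chi^2$-divergence, generalizations and applications.
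arXiv:2004.11197, 2020.

\bibitem[Rudelson and Vershynin(2013)]{rudelson}
M.~Rudelson and R.~Vershynin.
Hanson-Wright inequality and sub-gaussian concentration.
\emph{Electronic Communications in Probability}, 18(82):1--9, 2013.

\bibitem[Sk\'orski(2026)]{skorski}
M.~Sk\'orski.
A sharp Hanson-Wright inequality by diagonal tilting.
arXiv:2612.51047, 2026.

\bibitem[Vershynin(2018)]{vershynin}
R.~Vershynin.
\emph{High-Dimensional Probability}.
Cambridge University Press, 2018.

\bibitem[Ziemann(2025)]{ziemann}
I.~Ziemann.
An elementary proof of the Hanson-Wright inequality.
arXiv:2509.00881, 2025.

\end{thebibliography}

\end{document}
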